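# Learning Deep Narrow Networks from the Square Root of Their Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with two nodes per layer can cut the unit interval into a number $n$ of label regions which is exponential in its depth. Fitting these regions one by one takes about $n$ examples. This note shows that about $\sqrt n$ random examples suffice, in time polynomial in $n$, for every ReLU network of width two and every deep composition of small univariate gadgets. The weights and the label noise are arbitrary, and depth enters only polynomially. The algorithm is layer-wise: it repeatedly folds the data so that labels agree. Under bounded noise it also returns a compact deep network. Under standard hardness assumptions, the exponent $1/2$ is optimal at width two, and the optimal exponent jumps to $1$ at width three.

## 1 Overview

Let $\mathcal N(\sigma_{\rm R};w,l)$ denote the univariate functions computed by $l$ layers of at most $w$ ReLU nodes, each layer reading only the preceding one. A network assigns label $+1$ where its output is at least $1/2$, and $-1$ elsewhere. A possibly discontinuous function is *$t$-sawtooth* if it is affine on each of at most $t$ intervals partitioning its domain.

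Abernethy, Kulesza and Telgarsky [1] showed that iterating the *mirror map* $f_{\rm m}(x):=1-|2x-1|$ fits $n$ points with alternating labels using $O(\log n)$ nodes, which flat networks cannot do. They also took up the problem of finding such networks from data. Their layer-wise GADGETRON recovers a compact network for this one labeling, given all $n$ points and no noise. The aim here is to handle every network of this kind, with noise, while seeing almost none of its regions.

A *chain of size $s$* is a classifier $f=g_k\circ\dots\circ g_1:[0,1]\to\{\pm1\}$ in which each *gadget* $g_i:\mathbb R\to\mathbb R$ is $t_i$-sawtooth and $\sum_i t_i\le s$. Its parameters are arbitrary reals. Let $\mathcal C(s,n)$ be the chains of size $s$ with at most $n$ *regions*, meaning maximal intervals of constant label. The first result says that a chain has few distinct shapes at each scale.

**Theorem 1.1 (Representation result).**

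1. *The classifier of any network in $\mathcal N(\sigma_{\rm R};2,l)$ is a chain of size $O(l^2)$.*
2. *Let $f$ be a chain of size $s$, let $0<\Delta<1$, and let $0<\eta\le1/2$. Outside a set of measure at most $s\eta$, the interval $[0,1]$ is a disjoint union of open intervals, called tiles, with lengths in $[\eta\Delta,\Delta]$. The tiles have at most $G:=6s^3$ types, and the increasing affine bijection between two tiles of the same type preserves $f$.*

Given a distribution on $[0,1]\times\{\pm1\}$, write $\mathcal R(h):=\Pr[h(x)\ne y]$ and $\mathrm{opt}:=\inf_{f\in\mathcal C(s,n)}\mathcal R(f)$. The main result is the following.

**Theorem 1.2 (Algorithmic guarantee).** *Suppose $x$ has an unknown density bounded by $C$. There is an algorithm which, given $(s,n,C,\epsilon)$, draws*
$$\sqrt n\cdot\mathrm{poly}(s,\log n,C,1/\epsilon)$$
*independent examples, runs in time $\mathrm{poly}(n,s,C,1/\epsilon)$, and achieves the following with probability at least $0.9$.*

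1. *With no assumption on the labels, it outputs a step function $h_0$ with $\mathcal R(h_0)\le\mathrm{opt}+\epsilon$.*
2. *If the density is also at least $1/C$, it outputs a ReLU network with $O(L)$ layers and $\mathrm{poly}(s,\log n,C,1/\epsilon)$ nodes whose error is at most $O(C^2L)\,\mathrm{opt}+\epsilon$. Here $L=O(\log(nsC/\epsilon))$.*
3. *Suppose moreover that the labels are those of some $f\in\mathcal C(s,n)$, flipped with an $x$-dependent probability at most a known $\nu<1/2$. Then the network has error at most $\mathrm{opt}+\epsilon$, with $(1-2\nu)\epsilon$ replacing $\epsilon$ in the resource bounds.*

For example, a width-two network of depth $\mathrm{polylog}(n)$ is learned to constant accuracy from $\sqrt n\,\mathrm{polylog}(n)$ examples. Nearly every prediction is then made in a region containing no training point.

Neither the exponent nor the width can be improved. Let $x$ be uniform, and let the target be a network in $\mathcal N(\sigma_{\rm R};w,l)$ with at most $n$ regions. Call a learner *efficient* if training and prediction take time $\mathrm{poly}(n,l)$ and, with probability $0.9$, its excess error is below a sufficiently small constant.

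**Theorem 1.3 (Optimality).** *Fix any $\delta,a>0$.*

1. *Under the noisy XOR hypothesis (Section 3.2), no efficient learner for width two uses $O(n^{1/2-\delta}l^a)$ examples, even if the only noise is independent label flips at a constant rate.*
2. *If one-way functions exist, no efficient learner for width three uses $O(n^{1-\delta}l^a)$ examples, even without noise.*

Both barriers are computational, since networks of constant width have VC dimension $O(l^2\log l)$ [2]. The second is matched by fitting a union of intervals, which takes $O(n/\epsilon^2)$ examples and a dynamic program [3]. That method also appears to be the best earlier polynomial-time guarantee for $\mathcal C(s,n)$ from random examples.

The iterated mirror map is already known to defeat gradient descent [4] and the neural tangent kernel [5]. Recent guarantees for layer-wise training at large depth treat high-dimensional inputs, but rely on the target exposing its intermediate features, through extra labels [6] or a staircase of Fourier coefficients [7]. No such condition is imposed here. The closest analogue of Theorem 1.2 is noisy tensor completion, where roughly the square root of the number of entries suffices [8]. A tensor comes with coordinates which say how its slices line up, whereas the tiles of a chain have unknown positions and lengths at every scale.

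Section 2 discusses the representation result and Section 3 the algorithm. Proofs appear in the appendices.

## 2 Representation results

Composition multiplies the number of affine pieces, but it only adds to the number of *values* taken at their endpoints. Exponentially many pieces must therefore share polynomially many images, and pieces with the same image look the same to all later layers. This observation underlies Hofbauer's Markov diagrams for interval maps [9], and it gives the tiling in Theorem 1.1.

The algorithm uses a discrete form of the tiling. Divide $[0,1)$ into $N$ equal *cells*, and let $\mathcal H\subset L^2[0,1]$ be the functions constant on each cell. Fix $\eta$ and a scale $\Delta$ for which $q:=N\Delta$ is an integer. An interval is *admissible* if it is a union of cells with length in $[\eta\Delta/2,\Delta]$. A *fold* $\mathcal F$ is a family of disjoint admissible intervals. It stands for the gadget which stretches each of them onto $[0,1)$.

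Give $\mathbb R^q$ the inner product $q^{-1}\sum_a T_aT'_a$. For $u\in\mathcal H$, let $R_Iu\in\mathbb R^q$ list the means of $u$ on the $q$ equal parts of $I$, and define the folded function
$$E_{\mathcal F}u:=\sum_{I\in\mathcal F}|I|\,R_Iu .$$
Jensen's inequality and Cauchy–Schwarz give
$$|I|\,\|R_Iu\|^2\le\int_Iu^2,\qquad \|E_{\mathcal F}u\|\le\sum_{I\in\mathcal F}|I|\,\|R_Iu\|\le\|u\|. \tag{1}$$
For $T\in\mathbb R^q$, let $T\circ\mathcal F$ equal $T_a$ on the $a$th part of each $I\in\mathcal F$, and zero elsewhere. Then $\langle u,T\circ\mathcal F\rangle=\langle E_{\mathcal F}u,T\rangle$.

**Lemma 2.1.** *Suppose $N\ge4n/\eta^2$ and $q\ge2/\eta^2$. For every $f\in\mathcal C(s,n)$ there are folds $\mathcal F_1,\dots,\mathcal F_G$, with all their intervals disjoint, and vectors $T_\tau\in\{\pm1\}^q$, such that $f=\sum_\tau T_\tau\circ\mathcal F_\tau$ outside a set of measure at most $3s\eta$.*

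## 3 Algorithm

The guiding idea comes from [1]: a good gadget places points with matching labels on top of each other. Two obstacles arise with few and noisy examples.

First, $m$ examples produce about $m^2\Delta/N$ collisions when two intervals of length $\Delta$ are superimposed. With $m\approx\sqrt N$, only the coarsest folds can be tested directly. Finer folds become visible only after coarser ones have pooled the data.

Second, noise can make a wrong fold look best. The algorithm therefore retains several folds per scale, and projects onto the functions which they can express. It adds folds until none explains the residual. This combines the energy increment of Frieze and Kannan [10] with successive projections, as in the tensor-train decomposition [11].

The core routine receives pairs $(x,z)$ with $|z|\le1/C$, where $z$ will be a rescaled residual label. Define $\phi\in\mathcal H$ by $\langle\phi,u\rangle=\mathbb E[z\,u(x)]$ for $u\in\mathcal H$, so that $\|\phi\|\le1$. A batch of $m$ examples gives the unbiased estimate
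$$\hat\phi:=\frac Nm\sum_{i=1}^m z_i\mathbf 1_{\mathrm{cell}(x_i)}.$$

Given an accuracy $\gamma\in(0,1)$, set
$$L:=\log_2N,\quad \kappa:=\frac{\gamma}{2L},\quad \eta:=\frac{\kappa^2}{256s},\quad \beta:=\frac{\kappa}{2G},\quad \alpha:=\frac{\beta^4}{200},\quad B:=\Big\lceil\frac{64}{\beta^4}\Big\rceil,$$
where $N\ge2$ is the least power of two with $N\ge4n/\eta^2$. Thus $N=n\cdot\mathrm{poly}(s,\log n,1/\gamma)$. Stage $j$ uses scale $\Delta_j:=2^{-j}$ and $q_j:=N\Delta_j$. The last stage $J$ is the largest $j$ with $q_j\ge2/\eta^2$, so $1\le J\le L$ and $q_J<4/\eta^2$.

Given a linear map $M$ on $\mathcal H$, call an admissible interval *light* if $\|R_IM\|_{\rm F}^2\le2Bq/\eta$, where $\|\cdot\|_{\rm F}$ is the Hilbert–Schmidt norm. Write $\rho:=M\phi$ and $a_I:=R_I\rho$, and let $P_V$ denote orthogonal projection onto $V$.

---

**Algorithm 1** Fold and project.

1. Set $M_0:=\mathrm{Id}$.
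2. For $j=1,\dots,J$:
   - Set $V:=\{0\}$, and repeat the following at most $B$ times.
     - Set $M:=(\mathrm{Id}-P_V)M_{j-1}$. From fresh examples, compute estimates $\hat c(I,I')$ of $\langle a_I,a_{I'}\rangle$ for all light $I,I'$.
     - For each light $I_0$, find a fold of light intervals maximizing $\sum_{I\in\mathcal F}|I|\,\hat c(I_0,I)$.
     - Among these candidates, choose $\mathcal F$ maximizing $\hat Q(\mathcal F):=\sum_{I,I'\in\mathcal F}|I||I'|\,\hat c(I,I')$.
     - If $\hat Q(\mathcal F)\ge\beta^4/32$, *accept* and set $V:=V+\mathrm{range}(E_{\mathcal F}^*)$. Otherwise *reject* and stop repeating.
   - Set $M_j:=P_VM_{j-1}$.
3. Return $h:=M_J^*M_J\hat\phi$, using a fresh batch.

---

Each candidate is found by weighted interval scheduling. Each $M_j$ is a contraction of rank at most $Bq_j$, so the map $M$ in stage $j$ is a contraction of rank at most $2Bq_j$.

### 3.1 Guarantees

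Quadratic forms in dimension $N$ can often be estimated from about $\sqrt N$ examples [12]. The first lemma shows that the earlier projections keep this cost the same at every scale, even on intervals containing no examples.

**Lemma 3.1.** *In any round, $O(\sqrt{BN}\,\eta^{-1}\alpha^{-2}\log(N/\delta))$ examples suffice to ensure that, with probability $1-\delta$, all light $I,I'$ satisfy*
$$|\hat c(I,I')-\langle a_I,a_{I'}\rangle|\le\alpha\,(1+\|a_I\|+\|a_{I'}\|). \tag{2}$$

Each round then either makes progress or certifies that the residual can be discarded.

**Lemma 3.2.** *Suppose (2) holds. If the round accepts $\mathcal F$, then $\|E_{\mathcal F}\rho\|^2>\beta^4/64$. If it rejects, then $|\langle\rho,f\rangle|\le\kappa$ for every $f\in\mathcal C(s,n)$.*

Every discarded residual is measured against the original target, so the losses of the stages merely add.

**Lemma 3.3.** *Algorithm 1 uses $\sqrt n\cdot\mathrm{poly}(s,\log n,1/\gamma,1/\delta)$ examples and polynomial time. If $\langle\phi,f\rangle\ge\gamma$ for some $f\in\mathcal C(s,n)$, then with probability $1-\delta$ its output satisfies $\|h\|\le2$ and $\langle\phi,h\rangle\ge\gamma^2/8$.*

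Boosting turns this into the classifier $h_0$. A second pass, from fine scales to coarse ones, rewrites $h_0$ as a short chain. Its gadgets act like the pointers of a block tree [13]. Let $d(\cdot,\cdot)$ denote the Lebesgue measure of disagreement.

**Lemma 3.4.** *Given a $\pm1$-valued $h_0\in\mathcal H$ and no further examples, a randomized polynomial-time procedure returns a chain $h$ with $J+1$ gadgets and size $O(LG/\eta^3)$ such that every $f\in\mathcal C(s,n)$ satisfies*
$$\mathbb E\,d(h,f)\le(2L+1)\,d(h_0,f)+\gamma .$$

### 3.2 Limits

An $r$-XOR instance on $v$ variables lists independent uniform $r$-subsets, each with a bit. In a *null* instance the bits are uniform. In a *planted* instance they are the parities of a hidden uniform assignment, flipped independently with probability $\nu$.

**Noisy XOR hypothesis.** *There is $\nu\in(0,1/2)$ such that, for every sufficiently large fixed $r$, no $\mathrm{poly}(v)$-time algorithm distinguishes planted from null instances of $v^{r/2-1}$ equations with advantage $1/2$ for all large $v$.*

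This is a weak form of the usual conjecture that the threshold is $v^{r/2}$, which is supported by statistical query and sum-of-squares lower bounds [14, 15]. Random XOR plays the same role for tensor completion in [8].

The results concern univariate inputs, and the polynomial factors are large. Two questions remain open: whether the density bound can be removed, and whether error $\mathrm{opt}+\epsilon$ can be attained by a compact network under arbitrary noise.

## A Proof of Theorem 1.1

### A.1 Networks of width two

Regard the input and each layer's output as points of $\mathbb R^2$, padding with zeros. The image of $[0,1]$ after $i$ layers is covered by $2i+1$ bounded segments. Indeed, the affine part of a layer sends segments to segments, and the ReLU either fixes a point or moves it to a coordinate axis. So the affine images of the old segments, together with one segment on each axis, cover the image of the old segments under the layer.

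Lay the segments of level $i$ side by side on the line. This gives a decoding map $D_i$, defined on $2i+1$ disjoint intervals and sending each affinely onto its segment. The signs of the next two preactivations split each interval into at most three subintervals. On each of these, the next layer is affine and takes values in a single segment of level $i+1$. Hence there is an $O(i+1)$-sawtooth $g_{i+1}$ with
$$D_{i+1}\circ g_{i+1}=(\text{layer }i+1)\circ D_i .$$
A final $O(l)$-sawtooth gadget decodes and thresholds the output. The total size is $O(l^2)$. □

### A.2 The tiling

Let $F_i:=g_i\circ\dots\circ g_1$, with $F_0$ the identity. Build a tree of open intervals with root $(0,1)$, such that $F_i$ is affine on each interval of level $i$. If $F_{i-1}$ is constant on an interval of level $i-1$, that interval is its own only child. Otherwise, cut it at the preimages of the breakpoints of $g_i$, giving at most $t_i$ children.

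Set $Y_0:=\{0,1\}$. Let $Y_i$ consist of the one-sided limits of $g_i$ at its breakpoints and at the points of $Y_{i-1}$. Only breakpoints contribute two values, so $|Y_i|\le|Y_{i-1}|+2(t_i-1)$, and thus $|Y_i|\le2s$. By induction, if $F_i$ is nonconstant on an interval $I$ of level $i$, then its limits at both ends of $I$ lie in $Y_i$.

Define the type of such an $I$ to be $i$ together with this ordered pair of limits. The type determines $F_i$, and hence $f$, as a function of relative position in $I$. Intervals on which $F_i$ is constant are typed by their label. Levels $1,\dots,k$ give at most $4s^3+2\le G$ types.

Select every interval of length at most $\Delta$ whose parent is longer than $\Delta$. Apart from finitely many points, what remains consists of level-$k$ intervals longer than $\Delta$. On these $f$ is constant, so cut them into parts with lengths in $[\Delta/2,\Delta]$, typed by their label.

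Finally, discard the selected intervals shorter than $\eta\Delta$. Each level has fewer than $1/\Delta$ intervals longer than $\Delta$, so the discarded length is at most $\sum_i(t_i/\Delta)\,\eta\Delta\le s\eta$. □

*Proof of Lemma 2.1.* Trim each tile $I$ to the largest union of cells $I^\circ$ in its closure. This removes length at most $2/N\le\eta|I|$, so $I^\circ$ is admissible. Let $\mathcal F_\tau$ contain the trimmed tiles of type $\tau$. Let the $a$th entry of $T_\tau$ be the value of $f$ at relative position $(a-1/2)/q$ in an untrimmed tile of that type.

For $x\in I^\circ$, it follows that $(T_\tau\circ\mathcal F_\tau)(x)=f(x')$ for some $x'$ with $|x-x'|\le1/N+|I|/(2q)\le2/N$. This equals $f(x)$ unless $x$ is within $2/N$ of a boundary between regions, which happens on measure at most $4n/N\le\eta$. The total exceptional measure is at most $s\eta+\eta+\eta\le3s\eta$. □

## B Proof of Theorem 1.2

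### B.1 Finding the folds

Write $\xi:=\hat\phi-\phi$. For $u\in\mathcal H$, the bounds on $z$ and on the density give $\mathbb E[z^2u(x)^2]\le\|u\|^2$. Consequently,
$$\mathbb E\xi=0,\qquad \mathbb E\langle\xi,u\rangle^2\le\frac{\|u\|^2}m,\qquad \mathbb E\|A\xi\|^2\le\frac{\|A\|_{\rm F}^2}m \tag{3}$$
for every linear map $A$. The last bound follows from the second by summing over an orthonormal basis.

*Proof of Lemma 3.1.* Put $A_I:=R_IM$. By (1), $\|A_I\|_{\rm op}^2\le1/|I|\le2/(\eta\Delta)$. For light $I,I'$, the scale cancels:
$$\|A_I\|_{\rm op}^2\,\|A_{I'}\|_{\rm F}^2\le\frac2{\eta\Delta}\cdot\frac{2BN\Delta}{\eta}=\Xi^2,\qquad\text{where }\ \Xi:=\frac{2\sqrt{BN}}\eta .$$
Thus $\|A_I^*A_{I'}\|_{\rm F}\le\Xi$. Taking $I'=I$ also gives $\|A_I\|_{\rm op}^2\le\Xi$.

Use two independent batches to form $\langle A_I\hat\phi,A_{I'}\hat\phi'\rangle$. Its error is
$$\langle A_I\xi,a_{I'}\rangle+\langle a_I,A_{I'}\xi'\rangle+\langle\xi,A_I^*A_{I'}\xi'\rangle .$$
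These three terms are centered and uncorrelated. By (3), their variances are at most $\Xi\|a_{I'}\|^2/m$, $\Xi\|a_I\|^2/m$ and $\Xi^2/m^2$. For $m\ge4\Xi/\alpha^2$, Chebyshev's inequality gives (2) for this pair with probability at least $3/4$.

Let $\hat c(I,I')$ be the median over $O(\log(N/\delta))$ independent repetitions, using the same batches for all pairs. A union bound over at most $N^4$ pairs completes the proof. □

*Proof of Lemma 3.2.* By (1), every fold satisfies $\sum_I|I|\le1$ and $\sum_I|I|\|a_I\|\le\|\rho\|\le1$. Summing (2) therefore shows that every fold $\mathcal F$ of light intervals and every light $I_0$ satisfy
$$\big|\hat Q(\mathcal F)-\|E_{\mathcal F}\rho\|^2\big|\le3\alpha, \tag{4}$$
$$\Big|\sum_{I\in\mathcal F}|I|\,\hat c(I_0,I)-\langle a_{I_0},E_{\mathcal F}\rho\rangle\Big|\le2\alpha(1+\|a_{I_0}\|). \tag{5}$$
The claim about acceptance follows from (4), since $1/32-3/200>1/64$.

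Now suppose $|\langle\rho,f\rangle|>\kappa$ for some $f\in\mathcal C(s,n)$. It must be shown that the round accepts. The approximation in Lemma 2.1 is within $2\sqrt{3s\eta}\le\kappa/4$ of $f$ in $L^2$. Its intervals are disjoint, so applying (1) to the images under $M$ of an orthonormal basis gives
$$\sum_I|I|\,\|R_IM\|_{\rm F}^2\le\|M\|_{\rm F}^2\le2Bq .$$
The intervals which are not light thus have total length at most $\eta$. Deleting them moves the approximation by at most $\sqrt\eta\le\kappa/4$. After this deletion,
$$\Big|\sum_\tau\langle E_{\mathcal F_\tau}\rho,T_\tau\rangle\Big|>\kappa/2 .$$
Since $\|T_\tau\|=1$, some fold $\mathcal F_\tau$ of light intervals has $\|v\|\ge\beta$, where $v:=E_{\mathcal F_\tau}\rho$. Then
$$\sum_{I\in\mathcal F_\tau}|I|\langle a_I,v\rangle=\|v\|^2\ge\frac{\beta^2}2\sum_{I\in\mathcal F_\tau}|I|(1+\|a_I\|),$$
so some $I_0\in\mathcal F_\tau$ has $\langle a_{I_0},v\rangle\ge(\beta^2/2)(1+\|a_{I_0}\|)$.

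Let $\mathcal F$ be the candidate computed for this $I_0$. Applying (5) to both $\mathcal F$ and $\mathcal F_\tau$ gives
$$\langle a_{I_0},E_{\mathcal F}\rho\rangle\ge(\beta^2/2-4\alpha)(1+\|a_{I_0}\|).$$
Hence $\|E_{\mathcal F}\rho\|\ge\beta^2/4$. By (4), $\hat Q(\mathcal F)\ge\beta^4/16-3\alpha\ge\beta^4/32$, and the round accepts. □

*Proof of Lemma 3.3.* There are at most $LB$ rounds. Apply Lemma 3.1 with failure probability $\delta/(2LB)$ in each, and suppose (2) always holds.

When $\mathcal F$ is accepted, the enlarged space $V'$ contains $\mathrm{range}(E_{\mathcal F}^*)$, so $E_{\mathcal F}=E_{\mathcal F}P_{V'}$. The new residual is $(\mathrm{Id}-P_{V'})\rho$. Its squared norm is smaller than that of $\rho$ by
$$\|P_{V'}\rho\|^2\ge\|E_{\mathcal F}\rho\|^2>\beta^4/64 .$$
Each stage therefore has fewer than $B$ acceptances, and ends with a rejection. At that point the residual is $M_{j-1}\phi-M_j\phi$. Summing Lemma 3.2 over the stages gives
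$$|\langle\phi-M_J\phi,f\rangle|\le J\kappa\le\gamma/2,$$
and thus $\|M_J\phi\|\ge\gamma/2$.

By (3), the last batch has $\mathbb E\|M_J\xi\|^2\le Bq_J/m\le4B/(\eta^2m)$. With $m\ge512B/(\eta^2\gamma^4\delta)$, Markov's inequality gives $\|M_J\xi\|\le\gamma^2/8$ with probability $1-\delta/2$. Then $\|h\|\le2$, and
$$\langle\phi,h\rangle=\|M_J\phi\|^2+\langle M_J\phi,M_J\xi\rangle\ge\gamma^2/8 .$$

The sample bound follows from the parameter choices. For the running time, note that only the cell of each $x$ is used. One may take $C$ to be an integer and round $z$ randomly to $\pm1/C$ without changing $\phi$. Every $M$ is a product of at most $L$ projections onto spans of explicit rational vectors, so all arithmetic has polynomial bit length. □

### B.2 Fitting arbitrary labels

The following is a form of distribution-specific agnostic boosting [16]. Set $\gamma:=\epsilon/(4C)$ and $\theta:=\gamma^2/12$. Maintain $u\in\mathcal H$ with values in $[-1,1]$, starting from $u=0$, and take $\mathrm{sign}(0):=1$.

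In each iteration, run Algorithm 1 with $z:=(y-u(x))/(2C)$, replacing its output $h$ by zero if $\|h\|>2$. For both $g=h$ and $g=-\mathrm{sign}(u)$, estimate $\mathbb E[(y-u)g]$ to within $\theta$ from fresh examples. This takes $\mathrm{poly}(C,1/\epsilon)$ examples, since $\mathbb Eg^2\le4C$. If one estimate is at least $2\theta$, replace $u$ by $u+\theta g/(4C)$, clipped to $[-1,1]$. Otherwise, return $h_0:=\mathrm{sign}(u)$.

Suppose all calls and estimates succeed. Clipping cannot increase $\mathbb E(y-u)^2$, so each update lowers this quantity by at least $\theta^2/(2C)-\theta^2/(4C)$. There are thus at most $4C/\theta^2$ updates, and the total failure probability can be made at most $0.05$.

At termination, both true correlations are below $3\theta=\gamma^2/4$. In particular $\langle\phi,h\rangle<\gamma^2/8$, so Lemma 3.3 gives $\langle\phi,f\rangle<\gamma$ for all $f\in\mathcal C(s,n)$. Each such $f$ equals its cell averages outside at most $n$ cells, whence
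$$\mathbb E[(y-u)f]\le2C\gamma+4Cn/N\le\epsilon .$$
Therefore
$$\mathbb E[yh_0]\ge\mathbb E|u|-3\theta\ge\mathbb E[uf]-\epsilon\ge\mathbb E[yf]-2\epsilon .$$
This says $\mathcal R(h_0)\le\mathcal R(f)+\epsilon$, which proves part 1. □

### B.3 Recovering a compact network

*Proof of Lemma 3.4.* Set $u_{J+1}:=h_0$ and $K:=\lceil G/\eta\rceil$. For $j=J,\dots,1$, draw $K$ uniform points. Let $U_j$ be the union of all cells within distance $\Delta_j$ of a cell containing one of them.

A *plan* $g:[0,1)\to U_j$ maps each interval of some fold at scale $\Delta_j$ increasingly and affinely onto an admissible interval in $U_j$. It maps all other points to one fixed grid point of $U_j$. Its *cost* is the length outside the fold, plus the measure inside the fold on which $u_{j+1}\circ g\ne h_0$.

For each pair of source and destination intervals, estimate the fraction of disagreement to within $\eta$ by random evaluation, with total failure probability at most $\eta$. Interval scheduling then finds a plan $g_j$ whose cost is within $2\eta$ of the minimum. Set $u_j:=u_{j+1}\circ g_j$, and finally return
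$$h:=u_1=h_0\circ g_J\circ\dots\circ g_1 .$$

The gadget $g_1$ has $O(1/\eta)$ pieces. The gadget $g_{j+1}$ is only evaluated on $U_j$, where it has $O(K/\eta)$ pieces. Likewise $h_0$ is only evaluated on $U_J$, which has $O(K/\eta^2)$ cells. Making each gadget constant elsewhere gives the size bound.

For the error, put $\zeta:=d(h_0,f)$, condition on $u_{j+1}$, and tile $f$ at scale $\Delta_j$. Let $p_\tau$ be the total length of the tiles of type $\tau$. Let $e(W)$ be the fraction of a tile $W$ on which $u_{j+1}\ne f$.

The types missed by all $K$ points have expected total length $\sum_\tau p_\tau(1-p_\tau)^K\le G/K\le\eta$. For every other type, let $W_\tau\subseteq U_j$ be the first tile of that type to be hit. This tile is chosen with probability proportional to its length, so
$$\mathbb E\sum_{\tau\text{ hit}}p_\tau\,e(W_\tau)\le d(u_{j+1},f).$$

Consider the plan $g$ which sends each trimmed tile $I^\circ$ of a hit type $\tau$ onto $W_\tau^\circ$. Its expected uncovered length is at most $(s+2)\eta$. A disagreement at $x\in I^\circ$ requires one of three events.

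- $u_{j+1}(g(x))\ne f(g(x))$. This holds on a fraction at most $e(W_\tau)/(1-\eta)\le e(W_\tau)+2\eta$ of $I^\circ$.
- $f(g(x))\ne f(x)$. The affine bijection $W_\tau\to I$ preserves $f$ and has slope at most $1/\eta$, so it sends $g(x)$ to within $1/N+1/(\eta N)$ of $x$. This event thus has total measure at most $4n/(\eta N)\le\eta$.
- $f(x)\ne h_0(x)$. This has total measure at most $\zeta$.

The expected minimum cost is therefore at most $d(u_{j+1},f)+\zeta+(s+5)\eta$. Estimation and its possible failure add $3\eta$, and passing from $h_0$ back to $f$ adds $\zeta$. Hence
$$\mathbb E\,d(u_j,f)\le d(u_{j+1},f)+2\zeta+9s\eta .$$
Summing over the stages and using $9Ls\eta\le\gamma$ finishes the proof. □

### B.4 Proof of Theorem 1.2

Only parts 2 and 3 remain. Apply Lemma 3.4 to $h_0$, and fix $f\in\mathcal C(s,n)$. By Markov's inequality, with probability $0.95$,
$$\mathcal R(h)\le\mathcal R(f)+20C\big((2L+1)\,d(h_0,f)+\gamma\big).$$
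The lower bound on the density gives $d(h_0,f)\le C\Pr[h_0\ne f]$.

For part 2, choose $f$ with $\mathcal R(f)\le\mathrm{opt}+\epsilon$. Then $\Pr[h_0\ne f]\le2\,\mathrm{opt}+2\epsilon$. For part 3, choose the target $f$, which attains $\mathrm{opt}$ and satisfies
$$(1-2\nu)\Pr[h_0\ne f]\le\mathcal R(h_0)-\mathcal R(f)\le\epsilon .$$
Both error bounds follow by rescaling $\epsilon$, since $L$ depends on it only logarithmically.

To obtain a ReLU network, replace each jump of a gadget, at a grid point $b$, by linear interpolation on $[b-\omega,b)$. The output changes only if the original trajectory enters such an interval. The first $i$ gadgets compose to a map with at most $N^i$ pieces. Each piece either has slope at least $N^{-i}$, or is a rational constant with denominator at most $N^{i+1}$. For a suitable $\omega=N^{-O(L)}$, the constants avoid these intervals, and the other pieces enter them on measure at most $\epsilon/C$. Each continuous $t$-sawtooth gadget is an affine combination of $O(t)$ ReLUs, and so takes one layer. □

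## C Proof of Theorem 1.3

Two elementary facts will be used. A continuous 2-sawtooth map is an affine combination of $\sigma_{\rm R}(x-b)$ and $\sigma_{\rm R}(b-x)$, where $b$ is its breakpoint. A continuous, strictly increasing $t$-sawtooth map is a composition of at most $t$ such maps, as seen by straightening one breakpoint at a time.

### C.1 Width two

Fix a large $r>(a+1)/\delta$. Given an XOR instance, form $r$ groups of $t:=\lfloor v/r\rfloor$ variables. Keep the equations with one variable in each group, which with high probability form a constant fraction.

Each kept equation specifies uniform digits $a_1,\dots,a_r\in\{0,\dots,t-1\}$. Turn it into the input $x:=\sum_ia_it^{-i}+ut^{-r}$, with $u$ uniform on $[0,1)$, and give it label $+1$ exactly when its bit is $1$. The inputs are uniform. In the planted case, the labels are noisy values of $\bigoplus_iz_{i,a_i}$, where $z$ is the hidden assignment.

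For $b\in\{0,1\}$, $p\in\{0,\dots,t-1\}$ and $u\in[0,1)$, define
$$g_i\Big(\frac{b+(p+u)/t}2\Big):=\frac{(b\oplus z_{i,p})+u}2 .$$
Then $(g_r\circ\dots\circ g_1)(x/2)\ge1/2$ exactly when the parity is $1$.

Choose $c$ with $4t\le2^c<8t$. For $0\le j<2t$, put $\psi_i(x):=2^{-c}(2j+g_i(x))$ on $[j/(2t),(j+1)/(2t))$. This map is strictly increasing, and $g_i=f_{\rm m}^c\circ\psi_i$. Make $\psi_i$ continuous by interpolating over length $\omega:=t^{-2r}$ before each jump. By the two facts above, the resulting composition lies in $\mathcal N(\sigma_{\rm R};2,l)$ with $l=O(rt)$. It has at most $(8t)^r$ monotone pieces, and hence at most $n:=2(8t)^r$ regions.

The input to each original $g_i$ has density at most $2$, so interpolation changes the classifier on measure at most $4rt\omega$. The whole planted sample is therefore within total variation $o(1)$ of a noisy sample labeled by this network.

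The supposed learner needs $O(t^{r/2-\delta r+a})=o(v^{r/2-1})$ examples and $\mathrm{poly}(v)$ time. Run it, and test its output on a large constant number of unused equations. In the planted case, its error is bounded below $1/2$ by a constant with probability $0.9-o(1)$. In the null case, its error is exactly $1/2$. This contradicts the hypothesis. □

### C.2 Width three

A layer of three nodes can carry a bounded state $(u,b)\in\mathbb R^2$, using two nodes with large biases, and compute one further ReLU. It can therefore apply a continuous 2-sawtooth map to either coordinate, or add a multiple of a ReLU of $u$ to $b$.

Following [17], encode a bit string $w$ as $[w]:=\sum_i2w_i4^{-i}$. Start from $(u,b)=(x,0)$, and let $\omega:=2^{-k-2}/100$. For $i=1,\dots,k$, add
$$2\cdot4^{-i}\,\frac{\sigma_{\rm R}(u-\frac12)-\sigma_{\rm R}(u-\frac12-\omega)}{\omega}$$
to $b$, and then apply $f_{\rm m}$ to $u$. Apply $f_{\rm m}$ once more at the end. Now $u=f_{\rm m}^{k+1}(x)$, which is a single tent on each of the $2^k$ dyadic intervals of length $2^{-k}$.

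Let $w_i(x):=\mathbf 1[f_{\rm m}^{i-1}(x)>1/2]$. The string $w(x)$ is the Gray code of the dyadic interval containing $x$, so it is uniform on $\{0,1\}^k$. If some $f_{\rm m}^{i-1}(x)$ lies in $(1/2,1/2+\omega)$, then $u\le2^{k+1}\omega<1/100$. Thus $u\ge1/100$ implies $b=[w(x)]$.

For strings of any fixed length at least two, the following operations on $b$ each take $O(1)$ layers.

- *Delete the first bit.* This is the map $f_{\rm m}^2$.
- *Append a given function of the first two bits.* Before and after appending, the codes with a given two-bit prefix lie in $[c,c+1/24]$, where $c\in\{0,1/8,1/2,5/8\}$. Appending translates each of these four clusters, so it extends to a continuous, strictly increasing map with $O(1)$ pieces.

These operations can rotate the string, exchange adjacent bits, and append a NAND of two bits. They can therefore evaluate any circuit $F$ of size $S\ge k$ in $\mathrm{poly}(S)$ layers, leaving $b=F(w(x))/2$. Finally, output $\sigma_{\rm R}(\min\{2b,50u\})$. The label is $+1$ exactly when $u\ge1/100$ and $F(w(x))=1$, so there are at most $n:=2^{k+1}+1$ regions.

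If one-way functions exist, there are pseudorandom functions with key length $\lambda$ and circuits of size $\mathrm{poly}(\lambda)$ [18, 19]. Restrict one to $k:=\lceil c'\log_2\lambda\rceil$ input bits, for a constant $c'$. The network above has depth $\lambda^{O(1)}$, with exponent independent of $c'$. For large $c'$, the supposed learner thus uses $o(2^k)$ examples and $\mathrm{poly}(\lambda)$ time.

Its examples can be generated from oracle access to $F$. If $F$ is pseudorandom, the learner has error at most $0.1$ with probability $0.9$, so it predicts a fresh label with probability at least $0.81$. If $F$ is a uniformly random function, the fresh string $w(x)$ is unseen with probability $1-o(1)$, and $\Pr[u<1/100]=1/100$. The prediction then succeeds with probability at most $0.51+o(1)$. This distinguishes the two cases in polynomial time, a contradiction. □
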